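\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathcal P_2}
\newcommand{\tF}{\widetilde F}
\newcommand{\orho}{\overline\rho}
\newcommand{\omu}{\overline\mu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Time-uniform and dimension-free particle bounds for\\ Nesterov acceleration over probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
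\maketitle

\begin{abstract}
Accelerated methods over probability measures are run with finitely many particles. Tang, Li and Gangbo bounded the resulting Wasserstein error for Nesterov's method by $Ce^{(3+L)t}N^{-1/d}$, where $t$ is the optimization time and $N$ the number of particles. For the same algorithm and the same class of functionals, we prove that the particles are within $O(3^kN^{-1/4})$ of independent samples of the exact $k$-th iterate, with an absolute constant in every dimension. For strongly convex functionals with condition number $\kappa$, we deduce the Wasserstein bound $O(N^{-1/d}+N^{-c/\sqrt\kappa})$ for the positions, uniformly in time. The exponent $1/4$ and the order $1/\sqrt\kappa$ are optimal. Thus the exponential factor can be deleted when $\kappa\lesssim d^2$, and cannot when $\kappa\gtrsim d^2$.

For general convex functionals, an anchored variant has an $O(1/k^2)$ rate and a particle error independent of $k$, at the price of a factor $\log^2N$ in the rate. We show that every method with prescribed coefficients must pay at least a factor $\log N$.
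\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in inference, learning and mean-field modeling take the form
\begin{equation}
m_F=\min_{\rho\in\Pp(\R^d)}F[\rho],
\end{equation}
where $\Pp(\R^d)$ is the set of probability measures with finite second moment. Accelerated flows for this problem were studied in~\cite{CLTW}. Tang, Li and Gangbo~\cite{TLG} analyzed the discrete iteration by lifting it to a Hilbert space of random variables. Their main result has two parts. The exact iterates converge at Nesterov's rates $O(1/k^2)$ and $O((1-\sqrt{m/L})^k)$, where $m$ and $L$ are the convexity and smoothness constants \cite[Theorem 3.2]{TLG}. The exact phase-space law $\mu_k$ and its $N$-particle approximation $\omu_k^N$ satisfy \cite[Theorem 3.3]{TLG}
\begin{equation}\label{eq:TLG}
\E W_2(\mu_k,\omu_k^N)\le Ce^{(3+L)t}N^{-1/d},\qquad t=k/\sqrt L,\quad d>4.
\end{equation}

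The first part has since been extended to composite objectives, including entropy, by Ushiyama et al.~\cite{UFFFI} and Nyl\"of et al.~\cite{NNPFKL}. Their rates concern measures or transport maps, and not the distance between interacting particles and their mean-field limit. Particle systems for displacement convex energies are studied in~\cite{AL,Mon}, but for diffusions in continuous time. To our knowledge, \eqref{eq:TLG} is still the best particle estimate for Nesterov's iteration. Its exponential factor is at least $e^{2\sqrt3\,k}$, so it is informative for only about $(\log N)/d$ iterations. We therefore ask:

\begin{center}
\emph{How well can $N$ particles follow an accelerated method over its whole run?}
\end{center}

There are two obstacles.
\begin{itemize}
\item \textbf{Sampling in High Dimension:} The gradient is only assumed Lipschitz in $W_2$, and empirical measures converge in $W_2$ at the rate $N^{-1/d}$. The usual route to dimension-free rates needs higher derivatives in the measure~\cite{CST}.
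\item \textbf{Instability of Momentum:} Attia and Koren~\cite{AK21} showed that Nesterov's method can amplify a perturbation exponentially, even for a smooth convex function on Euclidean space. A contraction argument is therefore not available.
\end{itemize}

\subsection{Main Contributions}

We improve the second part of the result of~\cite{TLG}. Write $\kappa=L/m$.
\begin{enumerate}
\item \textbf{A Dimension-Free Particle Estimate:} The interacting particles are within $6\cdot3^k\sqrt{\Var\rho_0}\,N^{-1/4}$ of independent samples of the exact iterate, for every $d$ and every $\rho_0\in\Pp(\R^d)$ (Theorem~\ref{thm:free}). The exponent $1/4$ is optimal (Example~1).
\item \textbf{The Time-Uniform Rate:} For $m>0$, the Wasserstein error of the positions is $O(N^{-1/d}+N^{-1/(12\sqrt\kappa)})$ uniformly in $k$ (Theorem~\ref{thm:W}). For $\kappa\ge100$, one fixed functional has error at least $cN^{-7/\sqrt\kappa}$ (Example~2). If the gradient is strictly differentiable at the minimizer and $\rho_0$ has compact support, the growing exponential in~\eqref{eq:TLG} becomes a decaying one for every $\kappa$ (Theorem~\ref{thm:C2}).
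\item \textbf{The Cost of a Stable Method:} For $m=0$, no power of $N$ bounds the error uniformly in $k$ and $F$ (Example~3). An anchored method has output error at most twice the initial sampling error plus $O(N^{-1/2})$, and rate $O(\log^2N/k^2)$ (Theorem~\ref{thm:anchor}). No method with prescribed coefficients and such a particle error has a rate of smaller order than $\min\{1/k,\log N/k^2\}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Three gaps remain. The exponents in the second item match only up to an absolute factor. The bounds in the third item differ by up to a factor $\log N$. For the joint law of position and velocity, our general time-uniform bound has $N^{-1/(2d)}$ in place of $N^{-1/d}$.

Section~\ref{sec:background} collects the known results that we use. Section~\ref{sec:main} describes the algorithms and proves the theorems. Section~\ref{sec:examples} gives the three examples.

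\section{Background}\label{sec:background}

We recall Nesterov's method, the lifting of measures to random variables, and two further tools.

\subsection{Accelerated Gradient Descent}

Let $f$ be an $m$-convex, $L$-smooth function on a Hilbert space, with a minimizer $x^\star$. Nesterov's method~\cite{Nes} is
\begin{equation}\label{eq:nes}
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad x_{-1}=x_0,
\end{equation}
with one of the parameter choices in Table~\ref{tab:par}. The value $\beta_0$ plays no role, and $0\le\beta_k\le1$ for $k\ge1$. For Nesterov-c, $(k+1)/2\le t_k\le k+2$ when $k\ge1$. The usual choice is $t_0=0$, and the indexing of~\cite{TLG} corresponds to $t_0=(1+\sqrt5)/2$.

\begin{table}[ht]
\centering
\caption{The two parameter choices.}\label{tab:par}
\vspace{0.2cm}
\begin{tabular}{llll}
\toprule
\textbf{Method}&$t_k$&$\beta_k$&$\gamma$\\ \midrule
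Nesterov-c&$t_0\in[0,2]$, $t_{k+1}=\frac12\bigl(1+\sqrt{1+4t_k^2}\bigr)$&$(t_k-1)/t_{k+1}$&$1$\\[2pt]
Nesterov-sc ($m>0$)&$\sqrt\kappa$&$(\sqrt\kappa-1)/(\sqrt\kappa+1)$&$1-\kappa^{-1/2}$\\ \bottomrule
\end{tabular}
\end{table}

\begin{proposition}[{\cite{Nes}; see \cite[Section 5]{BG} for this form}]\label{prop:pot}
Set $z_k=x_k+(t_k-1)(x_k-x_{k-1})$ and
\[
\Psi_k=\tfrac2Lt_k^2\bigl(f(x_k)-f(x^\star)\bigr)+\|z_k-x^\star\|^2.
\]
One step of~\eqref{eq:nes}, taken from any pair $(x_{k-1},x_k)$, gives $\Psi_{k+1}\le\gamma\Psi_k$.
\end{proposition}

The point $x_k$ is a convex combination of $x_{k-1}$ and $z_k$, and $y_k$ is a convex combination of $x_k$ and $z_k$. Using strong convexity in the second case, we get for any sequence with $x_{-1}=x_0$
\begin{equation}\label{eq:dist}
\|x_k-x^\star\|^2,\ \|y_k-x^\star\|^2\le
\begin{cases}\max_{j\le k}\Psi_j&\text{for Nesterov-c},\\ \Psi_k&\text{for Nesterov-sc}.\end{cases}
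\end{equation}
Since $\Psi_0\le(1+t_0^2)\|x_0-x^\star\|^2$, the iterates of~\eqref{eq:nes} satisfy
\begin{equation}\label{eq:decay}
\|x_k-x^\star\|,\ \|y_k-x^\star\|\le\gamma^{k/2}\sqrt{1+t_0^2}\,\|x_0-x^\star\|.
\end{equation}
The map $\mathrm{Id}-\frac1L\nabla f$ is nonexpansive. Let $\alpha=1+\sqrt2$, so that $\alpha^2=2\alpha+1$. By induction, two runs of~\eqref{eq:nes} satisfy
\begin{equation}\label{eq:crude}
\|x_k-x_k'\|\le\alpha^k\|x_0-x_0'\|,\qquad\|y_k-y_k'\|\le\alpha^{k+1}\|x_0-x_0'\|.
\end{equation}

\subsection{Wasserstein Space and Its Hilbert Space Lifting}

We write $W_2$ for the quadratic Wasserstein distance, $\mean\rho=\int x\,d\rho$ and $\Var\rho=\int|x-\mean\rho|^2d\rho$. The following is the class of functionals in \cite[Theorem 3.2]{TLG}. It is assumed in all our statements.

\begin{assumption}\label{ass}
The functional $F:\Pp(\R^d)\to\R$ is Wasserstein differentiable everywhere, is $m$-geodesically convex with $m\ge0$, and attains its minimum. Its gradient $G[\rho]=\nabla_{W_2}F[\rho]$ satisfies
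\begin{equation}\label{eq:lip}
|G[\rho](x)-G[\rho'](x')|\le\frac L2\bigl(|x-x'|+W_2(\rho,\rho')\bigr)
\end{equation}
for all $x,x'\in\R^d$ and $\rho,\rho'\in\Pp(\R^d)$.
\end{assumption}

Let $L^2$ be the space of square integrable $\R^d$-valued random variables on an atomless standard probability space, with norm $\|\cdot\|$. The lift of $F$ is $\tF(X)=F[\Law X]$.

\begin{proposition}[{\cite{GT,GM}; see \cite[Section 2.3]{TLG}}]
A finite functional $F$ is Wasserstein differentiable if and only if $\tF$ is Fr\'echet differentiable, and then $\nabla\tF(X)=G[\Law X](X)$. In that case $F$ is $m$-geodesically convex if and only if $\tF$ is $m$-convex. Under~\eqref{eq:lip}, $\tF$ is $L$-smooth.
\end{proposition}

The first part of the next lemma is known; see for instance \cite[Section 3.1]{UFFFI}.

\begin{lemma}\label{lem:dirac}
$F$ has a minimizer of the form $\delta_{x^\star}$. Moreover $G[\delta_{x^\star}]=\nabla\Phi$ for an $m$-convex, $(L/2)$-smooth function $\Phi$ on $\R^d$ that is minimized at $x^\star$. In particular $\kappa\ge2$.
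\end{lemma}

\begin{proof}
Let $X_1,X_2,\dots$ be independent, with a minimizer as their common law. Their averages minimize $\tF$ by convexity and converge in $L^2$ to a constant $x^\star$. So $\delta_{x^\star}$ is a minimizer, and $G[\delta_{x^\star}](x^\star)=0$.

For $p\in(0,1)$ put $\rho_{p,x}=(1-p)\delta_{x^\star}+p\delta_x$. The function $x\mapsto(F[\rho_{p,x}]-m_F)/p$ is $m$-convex, vanishes at $x^\star$, and has gradient $G[\rho_{p,x}](x)$. By~\eqref{eq:lip}, this gradient tends to $G[\delta_{x^\star}]$ locally uniformly as $p\to0$. The limit function is $\Phi$.
\end{proof}

Given an initial law $\rho_0$, we fix such an $x^\star$ and set
\[
R_q=\Bigl(\int|x-x^\star|^q\,d\rho_0\Bigr)^{1/q},\qquad D=\inf\{W_2(\rho_0,\rho^\star):F[\rho^\star]=m_F\}.
\]
Both $D$ and $\sqrt{\Var\rho_0}$ are at most $R_2$.

\subsection{Empirical Measures and Convex Extension}

\begin{proposition}[{\cite[Theorem 1]{FG}}]\label{prop:FG}
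Let $d\ge5$ and $q>2d/(d-2)$. If $\rho^N$ is the empirical measure of $N$ independent samples of $\rho$, then for every $a\in\R^d$
\[
\E W_2(\rho^N,\rho)\le C_{d,q}\Bigl(\int|x-a|^qd\rho\Bigr)^{1/q}N^{-1/d}.
\]
\end{proposition}

\begin{proposition}[{\cite{ALM}; see \cite{THG} for finite families}]\label{prop:ext}
Let $(x_i,g_i,f_i)$ be any family in $\R^d\times\R^d\times\R$ such that, for all $i,j$,
\begin{equation}\label{eq:ext}
f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac1{2L'}|g_i-g_j|^2\ge0.
\end{equation}
Then there is a convex $L'$-smooth $f:\R^d\to\R$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.
\end{proposition}

\section{Main Results}\label{sec:main}

Section~\ref{sec:alg} describes the algorithms and Section~\ref{sec:conv} analyzes their particle errors.

\subsection{Algorithms}\label{sec:alg}

\noindent\textbf{Nesterov's Method.}
The exact iteration of~\cite{TLG} is~\eqref{eq:nes} applied to $\tF$, starting from $X_0\sim\rho_0$:
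\begin{equation}\label{eq:mf}
Y_k=X_k+\beta_k(X_k-X_{k-1}),\qquad X_{k+1}=Y_k-\tfrac1LG[\Law Y_k](Y_k).
\end{equation}
We set $\rho_k=\Law X_k$. The phase-space law of~\cite{TLG} is $\mu_k=\Law(X_{k-1},\sqrt L(X_k-X_{k-1}))$, so our index for positions differs from theirs by one. The particle version starts from independent samples $x_0^1,\dots,x_0^N$ of $\rho_0$:
\begin{equation}\label{eq:part}
y_k^i=x_k^i+\beta_k(x_k^i-x_{k-1}^i),\qquad x_{k+1}^i=y_k^i-\frac1LG\Bigl[\frac1N\sum_j\delta_{y_k^j}\Bigr](y_k^i).
\end{equation}
Its empirical position and phase-space measures are $\orho_k^N$ and $\omu_k^N$. For each realization of the samples, \eqref{eq:part} is the run of~\eqref{eq:mf} with initial law $\orho_0^N$.

\medskip
\noindent\textbf{The Anchored Method.}
Fix integers $n\ge8$ and $J\ge1$, and let $\lambda=16L/((n+1)^2-16)$. Each particle remembers its initial position, and we minimize
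\begin{equation}\label{eq:anchor}
\mathcal A(X)=\tF(X)+\tfrac\lambda2\|X-X_0\|^2,\qquad\nabla\mathcal A(X)=G[\Law X](X)+\lambda(X-X_0).
\end{equation}
Starting from $X_0$, run $J$ rounds. Each round takes $n$ steps of Nesterov-c for $\mathcal A$, with $t_0=0$ and step size $1/(L+\lambda)$, from the result of the previous round. The anchor $X_0$ never changes. The output uses $k=nJ$ gradient evaluations, and the particle version is again the run with initial law $\orho_0^N$. In Euclidean space, this use of regularization to stabilize an accelerated method is due to Attia and Koren~\cite{AK22} and Zhang et al.~\cite{ZYKH}.

\subsection{Convergence Analysis}\label{sec:conv}

\subsubsection{A Dimension-Free Estimate}

In~\eqref{eq:mf}, $X_k$ and $Y_k$ are deterministic functions of $X_0$. Applying these functions to $x_0^i$ gives independent copies $X_k^i,Y_k^i$ of the exact iterates. This is the classical synchronous coupling~\cite{Szn}. We measure the particle error by
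\[
e_k=\Bigl(\frac1N\sum_{i=1}^N\E|x_k^i-X_k^i|^2\Bigr)^{1/2}.
\]

\begin{theorem}[Dimension-free particle error]\label{thm:free}
Let $d,N\ge1$ and $\rho_0\in\Pp(\R^d)$.
\begin{enumerate}
\item[\normalfont\bfseries(i)] For Nesterov-c and Nesterov-sc, and every $k\ge0$,
\[
e_k\le6\cdot3^k\sqrt{\Var\rho_0}\;N^{-1/4}.
\]
\item[\normalfont\bfseries(ii)] For Nesterov-sc,
\[
\sup_{k\ge0}e_k\le5\sqrt\kappa\,R_2\,N^{-1/(12\sqrt\kappa)}.
\]
\end{enumerate}
\end{theorem}

The main step is the following lemma. A direct use of~\eqref{eq:lip} would give only the order $N^{-2/d}$ in it. The gain comes from the fact that $G$ is a gradient. Symmetry of second derivatives controls its fluctuation, and values of $F$ control its bias. Step~1 replaces the samples one at a time, as in Lindeberg's method; see~\cite{JT} for a related decomposition.

\begin{lemma}\label{lem:cons}
Let $Z_1,\dots,Z_N$ be independent samples of $\rho\in\Pp(\R^d)$, with empirical measure $\rho^N$. Then
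\[
\E\bigl|G[\rho^N](Z_1)-G[\rho](Z_1)\bigr|^2\le L^2\Var\rho\,\Bigl(\frac4{\sqrt N}+\frac1{4N}\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: values.} We show that for every $\rho$,
\begin{equation}\label{eq:val}
\bigl|\E F[\rho^N]-F[\rho]\bigr|\le\frac{L\Var\rho}{2\sqrt N}.
\end{equation}
Let $a=\mean\rho$, and let $\omega$ be a nonnegative measure of mass $1-1/N$ with finite second moment. For $\nu\in\Pp(\R^d)$ put $v(\nu)=\int|z-a|^2d\nu$, and let $\nu_t$ be the image of $\nu$ under $z\mapsto a+t(z-a)$. The chain rule for $\tF$ gives
\[
F[\omega+\tfrac1N\nu]-F[\omega+\tfrac1N\delta_a]=\frac1N\int_0^1\!\!\int G[\omega+\tfrac1N\nu_t]\bigl(a+t(z-a)\bigr)\cdot(z-a)\,d\nu(z)\,dt.
\]
We have $W_2(\omega+\frac1N\nu_t,\omega+\frac1N\delta_a)\le t\sqrt{v(\nu)/N}$. Replacing $\nu_t$ by $\delta_a$ inside $G$ therefore changes the right side by at most $Lv(\nu)/(4N^{3/2})$, and makes it linear in $\nu$. Apply this to $\nu=\rho$ and to $\nu=\delta_{Z_i}$. The linear terms agree in expectation, so
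\[
\bigl|\E F[\omega+\tfrac1N\delta_{Z_i}]-F[\omega+\tfrac1N\rho]\bigr|\le\frac{L\Var\rho}{2N^{3/2}}.
\]
Use this conditionally on $Z_1,\dots,Z_{i-1}$, with $\omega=\frac1N\sum_{j<i}\delta_{Z_j}+\frac{N-i}N\rho$. Summing over $i$ gives~\eqref{eq:val}.

\emph{Step 2: fluctuation.} For $z\in(\R^d)^N$ let $\rho_z=\frac1N\sum_i\delta_{z_i}$ and $U(z)=NF[\rho_z]$. Then $g_i(z):=\nabla_{z_i}U(z)=G[\rho_z](z_i)$. Fix $j$ and write $z=(z_j,w)$. By~\eqref{eq:lip}, $g_j$ is $L/(2\sqrt N)$-Lipschitz in $w$. Integrating in $z_j$ gives
\[
|U(z_j,w)-U(z_j',w)-U(z_j,w')+U(z_j',w')|\le\frac L{2\sqrt N}|z_j-z_j'|\,|w-w'|.
\]
Divide by $|w-w'|$ and let $w'\to w$ in an arbitrary direction. This yields
\begin{equation}\label{eq:sym}
\sum_{i\ne j}|g_i(z_j,w)-g_i(z_j',w)|^2\le\frac{L^2}{4N}|z_j-z_j'|^2.
\end{equation}
Let $Z^{(j)}$ be $Z=(Z_1,\dots,Z_N)$ with $Z_j$ replaced by an independent copy. Apply the Efron--Stein inequality to each coordinate of $g_i$, conditionally on $Z_i$. With~\eqref{eq:sym} we get
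\[
\sum_i\E\bigl|g_i(Z)-\E[g_i(Z)\mid Z_i]\bigr|^2\le\frac12\sum_j\sum_{i\ne j}\E|g_i(Z)-g_i(Z^{(j)})|^2\le\frac{L^2}4\Var\rho.
\]
The $N$ terms on the left are equal, so each is at most $L^2\Var\rho/(4N)$.

\emph{Step 3: bias.} Define $\xi\in L^2(\rho)$ by $\xi(Z_1)=\E[g_1(Z)\mid Z_1]-G[\rho](Z_1)$. By~\eqref{eq:lip} and the independent coupling,
\[
\|\xi\|_\rho^2\le\tfrac14L^2\,\E W_2^2(\rho^N,\rho)\le\tfrac12L^2\Var\rho.
\]
So the law $\eta$ of $Z_1+\xi(Z_1)/L$ satisfies $\Var\eta\le(1+2^{-1/2})^2\Var\rho\le3\Var\rho$. The points $Z_i+\xi(Z_i)/L$ are independent samples of $\eta$. Let $\eta^N$ be their empirical measure. Convexity and smoothness of $\tF$ give, respectively,
\begin{align*}
\E F[\eta^N]-\E F[\rho^N]&\ge\tfrac1L\E\bigl[g_1(Z)\cdot\xi(Z_1)\bigr]=\tfrac1L\langle G[\rho],\xi\rangle_\rho+\tfrac1L\|\xi\|_\rho^2,\\
F[\eta]-F[\rho]&\le\tfrac1L\langle G[\rho],\xi\rangle_\rho+\tfrac1{2L}\|\xi\|_\rho^2.
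\end{align*}
Subtract, and apply~\eqref{eq:val} to $\eta$ and to $\rho$. We obtain $\|\xi\|_\rho^2\le4L^2\Var\rho/\sqrt N$. The fluctuation and the bias are orthogonal, so their squares add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Put $\sigma=\sqrt{\Var\rho_0}$. Two independent copies of $X_0$ start two runs of~\eqref{eq:nes} for $\tF$. So~\eqref{eq:crude} gives $\sqrt{\Var(\Law Y_k)}\le\alpha^{k+1}\sigma$.

The gradient step in~\eqref{eq:part} is the nonexpansive map $\mathrm{Id}-\frac1L\nabla U$. By Lemma~\ref{lem:cons}, the image of $(Y_k^i)_i$ under this map differs from $(X_{k+1}^i)_i$ by at most $3\alpha^{k+1}\sigma N^{-1/4}$ in root mean square. Hence
\[
e_{k+1}\le2e_k+e_{k-1}+3\alpha^{k+1}\sigma N^{-1/4},\qquad e_{-1}=e_0=0.
\]
By induction $e_k\le3k\alpha^k\sigma N^{-1/4}$. Since $k(\alpha/3)^k\le2$, this proves (i).

For (ii), apply~\eqref{eq:decay} to the exact run and to each realization of the particle run. Both approach the same constant $x^\star$, so
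\[
e_k\le2\sqrt{1+\kappa}\,R_2\,e^{-k/(2\sqrt\kappa)}.
\]
Take the geometric mean of (i), with weight $\theta=1/(3\sqrt\kappa)$, and of this bound, with weight $1-\theta$. Because $\kappa\ge2$, we have $\theta\log3\le(1-\theta)/(2\sqrt\kappa)$ and $\max\{6,2\sqrt{1+\kappa}\}\le5\sqrt\kappa$. Thus $e_k\le5\sqrt\kappa R_2N^{-\theta/4}$.
\end{proof}

\begin{remark}[Observables and objective values]
For every $1$-Lipschitz $\varphi$, part (i) gives
\[
\E\Bigl|\int\varphi\,d(\orho_k^N-\rho_k)\Bigr|\le e_k+\sqrt{\Var\rho_k/N}\le7\cdot3^k\sqrt{\Var\rho_0}\,N^{-1/4}.
\]
The optimality gap needs no particle term at all. Proposition~\ref{prop:pot}, applied to the particle run, gives $\E F[\orho_k^N]-m_F\le L(1+t_0^2)\gamma^kR_2^2/(2t_k^2)$ for all $k,N\ge1$.
\end{remark}

\subsubsection{Convergence of the Empirical Measures}

\begin{theorem}[Time-uniform Wasserstein error]\label{thm:W}
Let $d\ge5$, $q>2d/(d-2)$ and $R_q<\infty$. There is $C=C(d,q)$ such that the following hold for all $N$.
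\begin{enumerate}
\item[\normalfont\bfseries(i)] For Nesterov-sc,
\[
\sup_{k\ge0}\E W_2(\rho_k,\orho_k^N)\le C\kappa^{3/2}R_q\,N^{-1/d}+5\sqrt\kappa\,R_2\,N^{-1/(12\sqrt\kappa)}.
\]
In particular, the supremum is $O(N^{-1/d})$ when $d\ge12\sqrt\kappa$.
\item[\normalfont\bfseries(ii)] For Nesterov-c,
\[
\E W_2(\rho_k,\orho_k^N)\le C(k+1)^2R_q\,N^{-1/d}+6\cdot3^kR_2\,N^{-1/4}.
\]
\end{enumerate}
The same bounds hold for $W_2(\mu_k,\omu_k^N)/(1+2\sqrt L)$, with $N^{-1/(2d)}$ in place of $N^{-1/d}$.
\end{theorem}

The moment condition is the one required by Proposition~\ref{prop:FG}. A third moment, as in~\cite{TLG}, is enough when $d\ge7$.

To apply that proposition at step $k$ we need a moment of order $q>2$, whereas the lifting controls only second moments. We obtain a pointwise bound by viewing each trajectory as an inexact run of Nesterov's method for the fixed function $\Phi$, in the spirit of~\cite{SLB}.

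\begin{lemma}\label{lem:point}
Along~\eqref{eq:mf}, almost surely,
\[
|X_k-x^\star|\le\gamma^{k/2}\sqrt{1+t_0^2}\,\bigl(|X_0-x^\star|+2kt_kR_2\bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dirac}, \eqref{eq:lip} and~\eqref{eq:decay},
\[
\bigl|X_{k+1}-Y_k+\tfrac1L\nabla\Phi(Y_k)\bigr|\le\tfrac12\|Y_k-x^\star\|\le\tfrac12\gamma^{k/2}\sqrt{1+t_0^2}\,R_2.
\]
Let $\psi_k$ be the quantity $\Psi_k$ of Proposition~\ref{prop:pot} for $f=\Phi$, evaluated along one trajectory in $\R^d$. Since $|\nabla\Phi|^2\le2L(\Phi-\min\Phi)$, the function $\sqrt{2(\Phi-\min\Phi)/L}$ is $1$-Lipschitz. So $\sqrt{\psi_{k+1}}$ is $\sqrt2\,t_{k+1}$-Lipschitz as a function of $X_{k+1}$, and Proposition~\ref{prop:pot} gives
\[
\sqrt{\psi_{k+1}}\le\sqrt{\gamma\psi_k}+2^{-1/2}\,t_{k+1}\gamma^{k/2}\sqrt{1+t_0^2}\,R_2.
\]
Divide by $\gamma^{(k+1)/2}$ and sum, using that $t_k$ is nondecreasing and $(2\gamma)^{-1/2}\le2$. This bounds $\sqrt{\psi_k}$ by the right side of the claim. The claim then follows from~\eqref{eq:dist}.
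\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Let $\rho_k^N$ be the empirical measure of the independent copies $X_k^i$. Then
\[
\E W_2(\rho_k,\orho_k^N)\le\E W_2(\rho_k,\rho_k^N)+e_k.
\]
For Nesterov-sc we have $k\gamma^{k/2}\le\sqrt\kappa$, so Lemma~\ref{lem:point} bounds the $L^q$ norm of $X_k-x^\star$ by $\sqrt{1+\kappa}\,(1+2\kappa)R_q$. For Nesterov-c it gives the bound $\sqrt5\,(1+2k(k+2))R_q$. Proposition~\ref{prop:FG} and Theorem~\ref{thm:free} now prove (i) and (ii). In phase space, the moment bounds and coupling errors are multiplied by at most $1+2\sqrt L$, and Proposition~\ref{prop:FG} is applied in dimension $2d$.
\end{proof}

The threshold in $\kappa$ disappears under a little more regularity at the minimizer. Call $G$ \emph{strictly differentiable at the minimizer} if there are symmetric matrices $A,B$ with the following property. For each $\eta>0$ there is a ball centered at $x^\star$ such that
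\begin{equation}\label{eq:strict}
\bigl|G[\rho](x)-G[\rho'](x')-A(x-x')-B(\mean\rho-\mean\rho')\bigr|\le\eta\bigl(|x-x'|+W_2(\rho,\rho')\bigr)
\end{equation}
whenever $x,x'$ and the supports of $\rho,\rho'$ lie in that ball. Sums of potential and interaction energies with $C^2$ integrands have this property.

\begin{theorem}[Decay of the particle error]\label{thm:C2}
Let $m>0$, let $G$ be strictly differentiable at the minimizer, and let $\rho_0$ have compact support. For Nesterov-sc there is $C$, depending on $F$, $L$, $m$ and $\rho_0$ but not on $k$ or $N$, such that almost surely
\[
W_2(\mu_k,\omu_k^N)\le Ce^{-k/(2\sqrt\kappa)}\,W_2(\rho_0,\orho_0^N).
\]
Hence~\eqref{eq:TLG} holds with $e^{-\sqrt m\,t/2}$ in place of $e^{(3+L)t}$.
\end{theorem}

\begin{proof}
The operator $\mathcal HZ=AZ+B\,\E Z$ is self-adjoint on $L^2$. Apply~\eqref{eq:strict} to $x^\star+sZ$ and $x^\star$, with $Z$ bounded, and let $s\to0$. This shows $m\le\mathcal H\le L$. For $h\in[m,L]$, both roots of
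\[
z^2-(1+\beta)(1-h/L)z+\beta(1-h/L)
\]
have modulus $\sqrt{\beta(1-h/L)}\le\gamma$, where $\beta=\beta_k$. So the linear map
\[
(Z_-,Z)\mapsto\bigl(Z,(\mathrm{Id}-\mathcal H/L)((1+\beta)Z-\beta Z_-)\bigr)
\]
has spectral radius at most $\gamma$. In some equivalent norm on $L^2\times L^2$, its norm is therefore strictly less than $e^{-1/(2\sqrt\kappa)}$.

Run~\eqref{eq:mf} from an optimal coupling $(X_0,X_0')$ of $\rho_0$ and $\orho_0^N$. Fix $\eta>0$. By Lemma~\ref{lem:point}, there is $k_0$, independent of $N$ and of the samples, after which $Y_k$ and $Y_k'$ take values in the ball of~\eqref{eq:strict}. For $k\ge k_0$, the difference of the two runs follows the linear map above, up to an error of norm at most $2\eta\|Y_k-Y_k'\|/L$. For small $\eta$ it thus contracts by $e^{-1/(2\sqrt\kappa)}$ at each step. The first $k_0$ steps are covered by~\eqref{eq:crude}.
\end{proof}

\subsubsection{The Cost of a Time-Independent Error}

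We now allow any $m\ge0$, and any $d$ and $\rho_0\in\Pp(\R^d)$.

\begin{theorem}[The anchored method]\label{thm:anchor}
Let $J=1+\lceil\frac12\log_2N\rceil$, $n\ge8$ and $k=nJ$. The exact and particle outputs of the anchored method satisfy, for every realization of the samples,
\[
F[\rho_k]-m_F\le\frac{10J^2LD^2}{k^2},\qquad W_2(\rho_k,\orho_k^N)\le2W_2(\rho_0,\orho_0^N)+\frac D{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Let $\rho^\star$ be any minimizer, $D'=W_2(\rho_0,\rho^\star)$ and $w=W_2(\rho_0,\orho_0^N)$. By gluing, choose $X^\star,X_0,X_0'$ with laws $\rho^\star,\rho_0,\orho_0^N$ such that $\|X_0-X^\star\|=D'$ and $\|X_0-X_0'\|=w$. Let $P$ minimize $\mathcal A$. Comparison with $X^\star$ gives $\mathcal A(P)\le m_F+\frac\lambda2D'^2$ and $\|X_0-P\|\le D'$.

If one round takes $X$ to $X^+$, then Proposition~\ref{prop:pot} and the choice of $\lambda$ give
\[
\frac\lambda2\|X^+-P\|^2\le\mathcal A(X^+)-\mathcal A(P)\le\frac{2(L+\lambda)}{(n+1)^2}\|X-P\|^2=\frac\lambda8\|X-P\|^2.
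\]
So the output is within $2^{-J}D'$ of $P$, and its optimality gap for $F$ is at most $\frac58\lambda D'^2\le10LD'^2/n^2$.

Likewise, the particle output is within $2^{-J}(D'+w)$ of the minimizer $P'$ of~\eqref{eq:anchor} with anchor $X_0'$. Proximal maps in a Hilbert space are nonexpansive, so $\|P-P'\|\le w$. The two outputs are therefore within $(1+2^{-J})w+2^{1-J}D'$ of each other. Take the infimum over $\rho^\star$.
\end{proof}

Some dependence on $N$ in the rate is necessary. A \emph{method with prescribed coefficients} and $k$ gradient evaluations has the form
\begin{equation}\label{eq:fixed}
Y_j=X_0-\frac1L\sum_{i<j}h_{ji}\,G[\Law Y_i](Y_i),\quad0\le j\le k,\qquad\rho_k=\Law Y_k.
\end{equation}
The real numbers $h_{ji}$ may depend on $k$ and $N$, but not on $d$, $F$ or $\rho_0$. Gradient descent, the heavy-ball method, Nesterov's method, scheduled restarts and the anchored method are all of this form.

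\begin{theorem}[Lower bound]\label{thm:lower}
Fix $L>0$, $k\ge1$, $N\ge2$ and $M\ge1$. Suppose that a method~\eqref{eq:fixed} satisfies
\[
F[\rho_k]-m_F\le\varepsilon LD^2,\qquad\E W_2(\rho_k,\orho_k^N)\le M\Bigl(\E W_2(\rho_0,\orho_0^N)+\frac D{\sqrt N}\Bigr)
\]
for all $d$, all $\rho_0$ and all $F$ satisfying Assumption~\ref{ass}. Then, with an absolute constant $c>0$,
\[
\varepsilon\ge\frac c{\log(6M)}\min\Bigl\{\frac1k,\frac{\log N}{k^2}\Bigr\}.
\]
\end{theorem}

In particular, a rate $\varepsilon\le C/k^2$ forces $6M\ge\min\{e^k,N\}^{c/C}$. So every accelerated method of this form whose rate does not depend on $N$ amplifies the sampling error exponentially. This extends the instability that~\cite{AK21} found for Nesterov's method.

As in the classical lower bounds~\cite{Nem}, we study the polynomial that describes the method on quadratics. The rate makes it small on a real interval. The new step is to bound it on a complex disc. We do so by placing a trajectory and a slightly rotated copy of it on a single convex function.

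\begin{proof}
By scaling, take $L=2$. Then $F[\rho]=\int f\,d\rho$ is admissible for every convex $1$-smooth $f$ that has a minimizer, and the particles move independently.

\emph{Step 1: the real interval.} For $f(x)=\frac\lambda2x^2$ we have $Y_j=p_j(\lambda)X_0$, where $p_j$ is a real polynomial of degree at most $j$ with $p_j(0)=1$. Put $p=p_k$ and $a=16\varepsilon$. The assumed rate gives $\lambda p(\lambda)^2\le4\varepsilon$ on $(0,1]$. Hence $\varepsilon>0$ and
\begin{equation}\label{eq:small}
|p|\le\tfrac12\quad\text{on }[a,1].
\end{equation}
Let $T_\ell$ be the Chebyshev polynomial, so that $T_\ell(1+u)\le\cosh(\ell\sqrt{2u})\le e^{\ell^2u}$ for $u\ge0$. For a real polynomial $Q$ of degree at most $\ell$, where $\ell\ge1$,
\begin{equation}\label{eq:cheb}
Q(0)=1\text{ and }|Q|\le\tfrac34\text{ on }[a,a']\quad\Longrightarrow\quad a\ge\frac{a'}{14\ell^2}.
\end{equation}
This is trivial if $a>a'/2$. Otherwise, Chebyshev's extremal property gives $\frac43\le T_\ell(1+4a/a')$, which implies it.

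Set
\[
b=\log(6M),\qquad\tau=\min\{k/4,(\log N)/20\},\qquad r=\tau^2/k^2\le1/16.
\]
It suffices to prove $a\ge c\tau/(bk^2)$. If $b>\tau$, this follows from~\eqref{eq:cheb} with $Q=p$ and $a'=1$. If $b\le\tau$ and $a>r$, it is immediate. So assume $b\le\tau$ and $a\le r$.

\emph{Step 2: a quadratic model.} Let $\lambda_0,\dots,\lambda_k$ be the extreme points of $T_k$, transported to $[r,1-r]$, and let $l_0,\dots,l_k$ be their Lagrange polynomials. The signs of $l_i(-4r)$ alternate, so
\[
S:=\sum_i|l_i(-4r)|=T_k\Bigl(1+\frac{10r}{1-2r}\Bigr)\le e^{5\tau}\le N^{1/4}.
\]
Let $H$ be the space of complex polynomials of degree at most $k$. We view it as a real Euclidean space with
\[
\langle x,y\rangle=\frac1S\sum_i|l_i(-4r)|\,\re\bigl(x(\lambda_i)\overline{y(\lambda_i)}\bigr).
\]
The constant polynomial $\mathbf 1$ has norm one. For $|z|\le4r$ we have $|z-\lambda_j|\le4r+\lambda_j$, and hence $|l_i(z)|\le|l_i(-4r)|$. Therefore
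\begin{equation}\label{eq:eval}
|x(z)|\le S\|x\|\qquad\text{for }x\in H,\ |z|\le4r.
\end{equation}
Define the symmetric operator $\Lambda$ on $H$ by $(\Lambda x)(\lambda_i)=\lambda_ix(\lambda_i)$. If $\deg x<k$, then $(\Lambda x)(z)=zx(z)$ for all $z$. For $f_0(x)=\frac12\langle x,\Lambda x\rangle$, the method started at $\mathbf 1$ visits $p_0,\dots,p_k$.

\emph{Step 3: a rotated copy.} Fix $\zeta\in\mathbb C$ with $|\zeta-r|\le r$. Define a symmetric operator $B$ on $H$ by
\[
\langle Bx,y\rangle=\frac1{4S^2}\re\bigl(x(\zeta)\overline{y(\zeta)}\bigr).
\]
By~\eqref{eq:eval}, $0\le B\le\frac14$. Identify $H$ with the first summand of $H\oplus H$, and let $Ox=((I-B)x,(2B-B^2)^{1/2}x)$. The map $O$ is a linear isometry, and
\begin{equation}\label{eq:O}
\langle Ox,y\rangle=\langle x,y\rangle-\langle Bx,y\rangle,\qquad\|Ox-x\|=\frac{|x(\zeta)|}{\sqrt2\,S}.
\end{equation}
Consider the triples $(x,\Lambda x,f_0(x))$ and $(Ox,O\Lambda x,f_0(x))$, for all $x$ with $\deg x<k$. We check~\eqref{eq:ext} with $L'=1$. For two triples of the same kind, built from $x$ and $y$, its left side is
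\[
\tfrac12\langle x-y,\Lambda(I-\Lambda)(x-y)\rangle\ge\tfrac r4\|x-y\|^2.
\]
For triples of different kinds, \eqref{eq:O} shows that there is one additional term,
\[
\langle B\Lambda y,(I-\Lambda)x\rangle=\frac1{4S^2}\re\bigl(\omega\,x(\zeta)\overline{y(\zeta)}\bigr),\qquad\omega=(1-\zeta)\bar\zeta.
\]
Since $|\zeta|^2\le2r\re\zeta$ and $|1-\zeta|\le1$, we have $\re\omega\ge|\zeta|^2/(4r)\ge|\omega|^2/(4r)$. With $v=y(\zeta)$ and $h=x(\zeta)-y(\zeta)$, it follows that
\[
\re\bigl(\omega(v+h)\bar v\bigr)\ge\frac{|\omega v|^2}{4r}-|\omega v||h|\ge-r|h|^2\ge-rS^2\|x-y\|^2.
\]
The additional term is thus at least $-\frac r4\|x-y\|^2$, and~\eqref{eq:ext} holds.

Proposition~\ref{prop:ext} gives a convex $1$-smooth $f$ on $H\oplus H$ with these values and gradients. It is minimized at $0$. By induction on $j$, the method for $f$ takes $\mathbf 1$ to $p$ and $O\mathbf 1$ to $Op$.

\emph{Step 4: the complex disc.} Take $\rho_0=\frac12(\delta_{\mathbf 1}+\delta_{O\mathbf 1})$, so that $D\le1$. Let $V$ be the absolute difference between $\frac12$ and the fraction of samples equal to $\mathbf 1$. By~\eqref{eq:O},
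\[
W_2(\rho_0,\orho_0^N)=\frac{\sqrt V}{\sqrt2\,S},\qquad W_2(\rho_k,\orho_k^N)=|p(\zeta)|\frac{\sqrt V}{\sqrt2\,S}.
\]
We have $\E V^2=1/(4N)$ and $\E V^4\le3(\E V^2)^2$. H\"older's inequality $\E V^2\le(\E\sqrt V)^{4/7}(\E V^4)^{3/7}$ then gives $\E\sqrt V\ge0.3N^{-1/4}$. The assumed particle bound implies
\[
|p(\zeta)|\le M(1+5SN^{-1/4})\le e^b\qquad\text{whenever }|\zeta-r|\le r.
\]

\emph{Step 5: conclusion.} By~\eqref{eq:small} and~\eqref{eq:eval}, $|p|\le e^{5\tau}$ on $|z-r|\le3r$. Put $\varrho=rb/\tau\le r$. Hadamard's three circles theorem, with center $r$ and radii $r$, $r+\varrho$, $3r$, gives
\[
\log|p(z)|\le b+5\tau\varrho/r=6b\qquad\text{for }|z|\le\varrho.
\]
Let $Q$ be the Taylor polynomial of $p$ at $0$ of degree $\ell=\lceil10b\rceil\le11b$. By Cauchy's estimates, $|p-Q|\le e^{6b}2^{-\ell}\le\frac14$ on $[0,\varrho/2]$. Now~\eqref{eq:small} and~\eqref{eq:cheb} give
\[
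a\ge\frac\varrho{28\cdot121\,b^2}=\frac\tau{3388\,bk^2}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

Three examples show the limits of Theorems~\ref{thm:free} and~\ref{thm:W}. Example~1 concerns the exponent $1/4$, Example~2 the dependence on $\kappa$, and Example~3 the convex case.

\bigskip
\noindent\textbf{Example 1: The Exponent $1/4$.}
\emph{There is an absolute $c>0$ such that for every $N$ there are $d$, $F$ and $\rho_0$ with $\Var\rho_0\le1$ and $e_1\ge cN^{-1/4}$.}

Let $M=2N$, and let $v_0,\dots,v_M$ be an orthonormal basis of $\R^{M+1}$. Take $\rho_0$ uniform on $v_1,\dots,v_M$. Fix a smooth radial bump $\chi$, supported in the ball of radius $1/2$, with $\chi(0)=1$ and a profile independent of $M$. Fix a smooth $g:\R\to[0,1]$, supported in $(0,2)$, with $g(1)=1$. Define
\[
u_j[\rho]=M\int\chi^2(x-v_j)\,d\rho,\qquad F_0[\rho]=M^{-3/2}\sum_{j=1}^Mg(u_j[\rho]).
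\]
The gradient is $G_0[\rho](x)=M^{-1/2}\sum_jg'(u_j[\rho])\nabla(\chi^2)(x-v_j)$, and at most one term is nonzero at each $x$. Below, $C$ denotes absolute constants. The map $\rho\mapsto\sqrt{u_j[\rho]}$ is $C\sqrt M$-Lipschitz in $W_2$, and $s\mapsto g'(s^2)$ is Lipschitz. So $G_0$ is $C$-Lipschitz in $x$ and in $\rho$. Also $|F_0|,|G_0|\le CM^{-1/2}$, and hence $F_0$ is $CM^{-1/2}$-Lipschitz.

Put $\vartheta[\rho]=M^{1/4}v_0\cdot\mean\rho$. By these bounds, the gradient
\[
\sin\vartheta\;G_0+M^{1/4}\cos\vartheta\;F_0\,v_0
\]
of $F_0\sin\vartheta$ is $C_1$-Lipschitz in each variable, with $C_1$ absolute. So $F=F_0\sin\vartheta+2C_1\int|x|^2d\rho$ satisfies Assumption~\ref{ass} with $m=2C_1$ and $L=10C_1$.

At $\rho_0$ every $u_j$ equals $1$, so $F_0=M^{-1/2}$. At $\orho_0^N$ every $u_j$ is an even integer, so $F_0=0$. Both measures have $\vartheta=0$. The two gradient fields therefore differ by $M^{-1/4}v_0$, and $e_1=(2N)^{-1/4}/L$.

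\bigskip
\noindent\textbf{Example 2: The Exponent $1/\sqrt\kappa$.}
\emph{For every $\kappa\ge100$ and $d\ge2$ there are $F$ with $L/m=\kappa$, a law $\rho_0$ with all moments finite, and $c>0$ such that Nesterov-sc satisfies}
\[
\sup_k\E W_2(\rho_k,\orho_k^N)\ge cN^{-7/\sqrt\kappa}\qquad\text{\emph{for all }}N.
\]
In particular, the time-uniform rate $N^{-1/d}$ fails when $\sqrt\kappa>7d$. We use the mechanism of~\cite{AK21}, in which the curvature switches between its extreme values. An extra coordinate serves as a clock, so that one function works for all times.

\emph{Reduction to the mean.} Let $L=1$ and $m=1/\kappa$. For an $m$-convex, $1$-smooth $f$ on $\R^d$ with a minimizer, set
\begin{equation}\label{eq:embed}
F[\rho]=f(\mean\rho)+\tfrac14\Var\rho,\qquad G[\rho](x)=\nabla f(\mean\rho)+\tfrac12(x-\mean\rho).
\end{equation}
Assumption~\ref{ass} holds because $\nabla f-\frac12\mathrm{Id}$ is $\frac12$-Lipschitz. The means of $\rho_k$ and of $\orho_k^N$ both follow~\eqref{eq:nes} for $f$, and their distance is at most $W_2(\rho_k,\orho_k^N)$. We take $f=\frac m2|\cdot|^2+\hat f$, where $\hat f$ depends on the first two coordinates, and $\rho_0=\delta_1\otimes\mathcal N(0,I_{d-1})$. In these two coordinates, the exact mean starts at $(1,0)$. The empirical mean starts at $(1,u_0)$, with $u_0\sim\mathcal N(0,1/N)$.

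\emph{The clock.} Put $\epsilon=\kappa^{-1/2}$, so that $\gamma=1-\epsilon$, $(1-m)(1+\beta)=2\gamma$ and $(1-m)\beta=\gamma^2$. Choose $\eta\in(0,1/24]$ with $\eta\sum_{j\ge0}(1+j)^2\gamma^{j-1}\le\epsilon$, and let $\phi(x)=\eta x^3/3$. Let $x_k,y_k$ be the scalar iterates~\eqref{eq:nes} for $\frac m2x^2+\phi(x)$, with $x_0=1$. Write $x_k=\gamma^ka_k$ and $\Delta_k=a_k-a_{k-1}$. Then
\[
\Delta_0=\epsilon,\qquad\Delta_{k+1}=\Delta_k-\eta\gamma^{-k-1}y_k^2,\qquad y_k=\gamma^k\frac{a_k+\Delta_k}{1+\epsilon}.
\]
By induction, $0\le\Delta_k\le\epsilon$ and $\gamma^k/2\le y_k\le(1+k)\gamma^k$. The number $a_k+\Delta_k$ is at least $1$ and increases by at most $\epsilon$ per step. Hence $y_{k+1}\le\gamma(1+\epsilon)y_k=(1-m)y_k$, and $y_k\le1$.

Let $L'=1-m$ and $w_k=\frac12m\sqrt\eta\,y_k^{3/2}$. For $i\ne j$, the left side of~\eqref{eq:ext} for $\phi$ at $y_i,y_j$ is
\[
(y_i-y_j)^2\Bigl(\frac\eta3(y_i+2y_j)-\frac{\eta^2}{2L'}(y_i+y_j)^2\Bigr)\ge\frac\eta4(y_i-y_j)^2(y_i+y_j)\ge w_iw_j.
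\]

\emph{Switching the curvature.} Let $H_k\in\{0,L'\}$. At each point $(y_k,u)$ with $|u|\le w_k$, prescribe the value $\phi(y_k)+\frac12H_ku^2$ and the gradient $(\phi'(y_k),H_ku)$. For the points $(y_i,u)$ and $(y_j,u')$, the second coordinate adds
\begin{equation}\label{eq:trans}
-H_j(1-H_i/L')\,uu'
\end{equation}
to the left side of~\eqref{eq:ext}. This is zero if $i=j$, and at least $-w_iw_j$ otherwise. Proposition~\ref{prop:ext} thus gives a convex $L'$-smooth $\hat f$ with these data.

Take $H_k=L'$ when $3$ divides $k$, and $H_k=0$ otherwise. The exact mean keeps its second coordinate at zero. The second coordinate of the empirical mean obeys
\[
u_{k+1}=(L'-H_k)\bigl((1+\beta)u_k-\beta u_{k-1}\bigr)
\]
as long as $|(1+\beta)u_k-\beta u_{k-1}|\le w_k$. With $g=2\gamma^3\in[1.458,2]$, this recursion gives
\[
u_{3j}=(-g)^ju_0,\qquad u_{3j+1}=0,\qquad u_{3j+2}=-\gamma^2u_{3j}.
\]

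\emph{The size of the error.} We have $w_k\ge c_0\gamma^{3k/2}$ for some $c_0=c_0(\kappa)\in(0,1]$. For large $N$, let $j\ge0$ be the largest integer with $6g^jN^{-1/2}\le c_0\gamma^{9j/2}$. The event $1\le\sqrt N|u_0|\le2$ has probability more than $1/4$. On it, the recursion is valid for all $k<3j$, and maximality of $j$ gives
\[
|u_{3j}|\ge g^jN^{-1/2}\ge c\,\gamma^{9j/2}.
\]
Finally, $g^j\le\sqrt N$ gives $j\le1.33\log N$, while $-\log\gamma\le1.06\,\epsilon$. So $\gamma^{9j/2}\ge N^{-7\epsilon}$. The finitely many remaining $N$ are covered by $k=0$.

\bigskip
\noindent\textbf{Example 3: The Convex Case.}
\emph{For every $d\ge2$ and $N\ge2$ there is $F$, with $L=1$ and minimizer $\delta_0$, such that Nesterov-c started from the law $\rho_0$ of Example~2 satisfies}
\[
\sup_k\E W_2(\rho_k,\orho_k^N)\ge c(\log N)^{-3},
\]
\emph{where $c>0$ is absolute.}

We use~\eqref{eq:embed} with $m=0$ and $L'=1$. Fix an absolute $k_0$ such that $\beta_k\ge0.9$ for $k\ge k_0$. Let $n=k_0+3\lceil\log N\rceil$, $\lambda=1/(4n^2)$ and $\phi(x)=\lambda x^2/2$. For $k\le n$, induction shows that the clock satisfies $0\le x_{k-1}-x_k\le k\lambda$ and $\frac12\le y_k\le1$. For $k<n$ it follows that
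\[
y_k-y_{k+1}=\lambda y_k+\beta_{k+1}(x_k-x_{k+1})\ge\lambda/2.
\]
For $i\ne j$, the left side of~\eqref{eq:ext} for $\phi$ is $\frac12\lambda(1-\lambda)(y_i-y_j)^2\ge w^2$, where $w=1/(32n^3)$. By~\eqref{eq:trans}, we may prescribe any curvatures $H_k\in\{0,1\}$ on the segments $\{y_k\}\times[-w,w]$, $k\le n$. We may also prescribe a zero value and gradient at the origin.

Take $H_k=1$ for $k=k_0,k_0+3,\dots$, and $H_k=0$ otherwise. Then $u_k=u_0$ for $k\le k_0$. Each later period, starting at a step $k$, multiplies $|u_k|$ by $\beta_{k+1}(1+\beta_{k+2})\in[1.7,2]$. Let $A_j$ be the product of the first $j$ such factors, so that $A_{\lceil\log N\rceil}\ge\sqrt N$. Take the largest $j$ with $6A_jN^{-1/2}\le w$, or $j=0$ if there is none. Then $k_0+3j\le n$. On the event $1\le\sqrt N|u_0|\le2$, the recursion is valid up to step $k_0+3j$, and $|u_{k_0+3j}|\ge w/12$. This proves the claim.

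\end{document}
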